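# Learning Risk-Averse Stochastic Shortest Path with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear mixture stochastic shortest path (SSP) problems for a risk-averse learner, who is charged $u(Z)$ for an episode of total cost $Z$. For every convex increasing $u$, we show that the minimax expected regret over $K$ episodes is

$$d\sqrt K\;\mathbb E\,u(B\xi)\;+\;\mathbb E\,u(d^2B+dB\xi).$$

Here $d$ is the feature dimension, $B$ bounds the optimal expected cost, and $\xi$ is a standard exponential variable. The upper and lower bounds agree up to absolute constants multiplying $B$, and logarithmic factors on the whole expression and on the shift $d^2B$. For exponential utility with risk parameter $\beta$, the formula gives three phases. Risk aversion is statistically free while $\beta B$ is below roughly $1/d^2$. It then costs an additive term exponential in $\beta Bd^2$. Once $\beta B$ exceeds a threshold of exact order $1/d$, every algorithm has infinite regret, although the optimal risk is finite for all $\beta B<1$. The main ingredient is a procedure that reaches the goal in an unknown model with the optimal exponential tail.

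## 1 Introduction

In a stochastic shortest path (SSP) problem, an agent pays a cost at every step until it arrives at a goal state. There is no deadline, so the cost of one episode is unbounded. Risk therefore matters more than it does with a fixed horizon. A navigation system that is fast on average but occasionally wanders for a very long time is not acceptable.

Regret analyses of SSP have concentrated on the expected cost. To handle large state spaces, Min et al. (2022) introduced the linear mixture SSP, whose transition kernel is linear in an unknown $d$-dimensional parameter. They proved an $\Omega(dB\sqrt K)$ lower bound, where $B$ bounds the optimal expected cost. Di et al. (2023) gave a high-probability upper bound of $\tilde O(dB\sqrt K+d^2B)$. Min et al. (2022, Appendix A.3) asked for a risk-sensitive version of this theory.

We answer that question for every risk-averse expected-utility criterion, on the same class of instances. The agent minimizes $\mathbb E\,u(Z)$ for a convex increasing $u$. It has no reset action and no known safe policy, and some policies may never reach the goal.

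This does not reduce to the risk-neutral problem by truncation. The learner has to finish every episode, including the rare ones in which its data are misleading, and a convex $u$ magnifies exactly those episodes. A high-probability guarantee says nothing about them. We need to know the whole distribution of the cost that a learner must pay to reach the goal.

We show that this cost is essentially $d^2B+dB\xi$, with $\xi$ a standard exponential variable. An agent that knows the model pays essentially $B\xi$. So ignorance shifts the cost by $d^2B$ and stretches its tail by a factor of $d$. For $u(z)=(e^{\beta z}-1)/\beta$, the shift and the stretch each produce a phase transition:

| Risk aversion | Minimax regret, up to logarithmic factors |
|---|---|
| $\beta B$ up to about $1/d^2$ | $dB\sqrt K+d^2B$ |
| from there up to $\kappa/d$, for an absolute constant $\kappa$ | $dB\sqrt K+\beta^{-1}\exp(\tilde\Theta(\beta Bd^2))$ |
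| $2/d\le\beta B<1$ | $\infty$, already for $K=1$ |

The paper makes the following contributions.

- We give an algorithm, **R**isk-**A**verse **V**alue **I**teration for **S**SP (`RAVIS`), with an expected regret bound for every convex increasing $u$ (Theorem 5.1). The constants do not depend on $u$. We know of no earlier regret bound for risk-averse SSP, even in the tabular case.
- We prove a lower bound of the same form for every such $u$ (Theorem 6.1). This locates the boundary of learnability up to an absolute constant.
- We design a subroutine, `ESCAPE`, whose cost has the optimal tail (Theorem 7.1). It rests on a decoupling inequality for trajectory laws that loses a factor $O(d)$ and no logarithm (Lemma 7.2).

**Notation** Throughout, $\xi$ is an independent exponential variable with mean one. We write $Y\le_{\rm st}Y'$ if $\Pr(Y>y)\le\Pr(Y'>y)$ for all $y$. The squared Hellinger distance on a finite set is
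$$\mathrm H^2(P,Q)=1-\sum\sqrt{PQ}=\tfrac12\sum(\sqrt P-\sqrt Q)^2 .$$
The symbols $C,C_1,\kappa,\kappa_1,d_0$ denote positive absolute constants. We set $\iota_0=\log(2dB/c_{\min})$ and $\iota=\iota_0+\log K$, where $c_{\min}$ is a lower bound on the costs. A tilde hides powers of $\iota$.

## 2 Related Work

**Online learning in SSP** Tabular regret bounds begin with Tarbouriech et al. (2020). The minimax rate is due to Cohen et al. (2021) and Tarbouriech et al. (2021). Linear function approximation was studied by Vial et al. (2022), Min et al. (2022), Chen et al. (2022) and Di et al. (2023). All of these works are risk-neutral.

**Risk-sensitive reinforcement learning** With a fixed horizon, regret bounds are known for exponential utility (Fei et al., 2020; Liang and Luo, 2022), conditional value at risk (Wang et al., 2023) and Lipschitz utilities (Wu and Xu, 2023). Returns are bounded in those settings, so regret is always finite. For terminating problems, exponential-utility planning goes back to Denardo and Rothblum (1979) and Patek (2001). The closest learning result is by Su et al. (2025). They prove asymptotic convergence of Q-learning when every policy terminates. It is well known that the optimal risk can be infinite for large $\beta$. Our threshold concerns the learner's risk, and it is smaller by a factor of order $d$.

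**Techniques** Several of our tools come from earlier work.

- Planning on states augmented by the accumulated cost is standard (Bäuerle and Rieder, 2014).
- Wang et al. (2024) obtained second-order bounds from likelihood-based optimism and a Hellinger change of measure.
- We use the shrinking argument of Blum and Kalai (1999) and uncertainty weights as in Zhou and Gu (2022).
- Lemma 7.3 extends a classical comparison from reliability theory (Marshall and Proschan, 1972).
- Lemma D.3 is a two-sided form of Hellinger subadditivity (Jayram, 2009).
- Sums of square-root likelihoods appear in Walker (2004).
- Decoupling inequalities are central in Russo and Van Roy (2016) and Foster et al. (2021). Ours uses a reweighting related to Forster (2002) and Cohen et al. (2015).

We prove each of these statements in the form we need.

## 3 Preliminaries

**Stochastic shortest path** An instance has finite state and action spaces $\mathcal S,\mathcal A$, a known cost function $c$, an initial state $s_{\rm init}$, and an absorbing, cost-free goal $g$. Policies may be randomized and history-dependent. Let $V^\star(s)$ be the least expected cost of reaching $g$ from $s$, and let $B_\star=\max_sV^\star(s)$.

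**Linear mixture SSP** We use the model of Min et al. (2022).

**Assumption 3.1.** The transition kernel is $\mathbb P_{\theta^*}$, where $\mathbb P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle$. The features $\phi$ are known and $\theta^*\in\mathbb R^d$ is unknown.

**Assumption 3.2.** Costs outside $g$ lie in $[c_{\min},1]$ with $c_{\min}>0$. The learner knows a number $B\ge\max\{1,B_\star\}$.

Under Assumption 3.2, a stationary deterministic policy $\pi^\star$ attains $V^\star$ (Bertsekas and Tsitsiklis, 1991).

We restrict $\theta$ to the span of the features. Let $\mathcal B$ be the set of $\theta$ for which $\mathbb P_\theta$ is a transition kernel with $g$ absorbing. It is compact and convex, and $0\notin\mathcal B$. Our upper bound needs no norm conditions on $\phi$ or $\theta^*$. Our hard instances satisfy those of Min et al. (2022).

**Risk preferences** A *disutility* is a convex, strictly increasing function $u:[0,\infty)\to[0,\infty)$ with $u(0)=0$. It satisfies

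$$u(y)+u(z)\le u(y+z)\le u(2y)+u(2z).\tag{1}$$

Let $U^\pi=\mathbb E^\pi u(Z)$, where $Z$ is the total cost from $s_{\rm init}$, and let $U^\star=\inf_\pi U^\pi$. We assume throughout that $\mathbb E\,u(B\xi)<\infty$. By Lemma 7.3 below, this gives $U^\star\le\mathbb E\,u(B\xi)<\infty$ on every instance.

**Learning objective** Let $Z_k$ be the total cost of episode $k$. The regret is

$$R_K=\sum_{k=1}^Ku(Z_k)-KU^\star .$$

For $u(z)=z$ this is the usual SSP regret. If $\pi_k$ is the history-dependent policy followed in episode $k$, then $\mathbb ER_K=\mathbb E\sum_k(U^{\pi_k}-U^\star)$.

## 4 An Algorithm for Risk-Averse SSP

Each episode of `RAVIS` begins with an optimistic phase that has a cost budget. If the budget runs out before the goal is reached, `ESCAPE` finishes the episode. Ties are broken by a fixed rule.

### 4.1 Optimistic Planning: Light Tails via Linearization

Set
$$L=\log(e+K/d^2),\qquad z_0=BL,\qquad z_1=z_0+B,$$
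$$N=2K(\lfloor z_1/c_{\min}\rfloor+1),\qquad\rho=\log(2N^{2d+1}).$$

Let $\tilde u$ equal $u$ on $[0,z_0]$ and continue linearly after $z_0$, with slope equal to the left derivative of $u$ at $z_0$. Then $\tilde u$ is a Lipschitz disutility and $\tilde u\le u$. Planning with $\tilde u$ preserves optimism. It also makes the planner risk-neutral after cost $z_0$, so the plan rarely exceeds the budget $z_1$.

> **Algorithm 1: `RAVIS`.** For $k=1,\dots,K$:
>
> 1. Let $\ell_k(\theta)$ be the product of $\mathbb P_\theta(s'|s,a)$ over all transitions of earlier optimistic phases. Set $\mathcal C_k=\{\theta\in\mathcal B:\ell_k(\theta)\ge e^{-\rho}\max_{\mathcal B}\ell_k\}$.
> 2. Set $W_k(s,z)=\tilde u(z)$ if $s=g$ or $z>z_1$. Otherwise set
> $$W_k(s,z)=\min_{a}\min_{\theta\in\mathcal C_k}\sum_{s'}\mathbb P_\theta(s'|s,a)\,W_k\big(s',z+c(s,a)\big).\tag{2}$$
> 3. Start at $(s,z)=(s_{\rm init},0)$. While $s\ne g$ and $z\le z_1$, play the minimizing action in (2), add its cost to $z$, and observe the next state.
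> 4. If $s\neq g$, call `ESCAPE`.

The recursion (2) terminates because costs are at least $c_{\min}$. The optimistic phases contain at most $N/2$ transitions in total.

### 4.2 Reaching the Goal: Exploration via Pivots

`ESCAPE` acts in *rounds*. A round ends when the goal is reached or when the cost paid in the round is at least $32B$. It *succeeds* if it ends at $g$, and *fails* otherwise. A round costs at most $33B$ and has at most $T=\lceil32B/c_{\min}\rceil$ steps.

Set $\lambda=1/(5000d)$ and $\epsilon=\lambda/(16T)$. Let $\mathcal N\subset\mathcal B$ be the net of Lemma D.1 for this $\epsilon$. Let $\mathcal G$ consist of those $\theta\in\mathcal N$ for which, from every state, some deterministic policy makes a round succeed with $\mathbb P_\theta$-probability at least $15/16$.

Let $q$ be a finitely supported distribution on $\mathcal B$. We call $\hat\theta\in\operatorname{supp}q$ a *pivot* of $q$ if there are weights $w:\operatorname{supp}q\to[0,1]$ with $w(\hat\theta)=1$ and

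$$w(\theta)\,\theta\theta^\top\preceq d\;\mathbb E_{\theta'\sim q}\big[w(\theta')\,\theta'\theta'^\top\big]\quad\text{for all }\theta\in\operatorname{supp}q.\tag{3}$$

> **Algorithm 2: `ESCAPE`.** Calls are grouped into consecutive *batches* of $d^2$ calls. Within a call, repeat until the goal is reached:
>
> 1. Let $\ell(\theta)$ be the likelihood of the transitions of all earlier rounds in the current batch.
> 2. Let $q(\theta)\propto\sqrt{\ell(\theta)}$ on $\mathcal G$, and take a pivot $\hat\theta$ of $q$.
> 3. Play one round with a deterministic policy whose success probability under $\mathbb P_{\hat\theta}$ is at least $15/16$.

`ESCAPE` uses no confidence set, so misleading data cannot permanently exclude the true model.

## 5 Regret Bound of `RAVIS`

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, for every disutility $u$ and every $K\ge1$, `RAVIS` satisfies

$$\mathbb ER_K\le C\iota^2\Big[d\sqrt K\;\mathbb E\,u(4B\xi)+\mathbb E\,u\big(CdB(d\iota_0+\xi)\big)\Big].$$

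The proof is in Appendix A. The coefficient of $\xi$ contains no logarithm. Hence whether the bound is finite does not depend on $K$, $c_{\min}$, $|\mathcal S|$ or $|\mathcal A|$.

**Remark 5.2.** For $u(z)=z$ the bound is $\tilde O(dB\sqrt K+d^2B)$. This is the rate of Di et al. (2023), now in expectation. In SSP an expected bound does not follow directly from a high-probability one, because regret is unbounded on the failure event.

## 6 Lower Bound

Both terms of Theorem 5.1 are necessary for every risk preference.

**Theorem 6.1.** Let $d\ge2$, $B\ge\max\{2,\,20c_{\min}\log d\}$ and $K\ge1$. For every disutility $u$ and every algorithm, some instance satisfying Assumptions 3.1 and 3.2 has

$$\mathbb ER_K\ge\kappa\Big[d\sqrt K\;\mathbb E\,u(\kappa B\xi)+\mathbb E\,u\big(\kappa dB(d+\xi)\big)\Big].$$

For example, for $u(z)=z^p$ with fixed $p\ge1$, the minimax regret is $\tilde\Theta\big(B^p(d\sqrt K+d^{2p})\big)$.

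For $u_\beta(z)=(e^{\beta z}-1)/\beta$, regret is often measured in units of entropic risk (Fei et al., 2020):
$$R_K^{\rm ent}=\sum_{k=1}^K\big(u_\beta^{-1}(U^{\pi_k})-u_\beta^{-1}(U^\star)\big).$$
The phase transitions appear in these units too.

**Corollary 6.2.** In the setting of Theorem 6.1, let $d\ge d_0$ and $u=u_\beta$ with $0<\beta B<1$. The following hold for both $\mathbb ER_K$ and $\mathbb ER_K^{\rm ent}$.

(a) If $\beta B\le\kappa/d$, the regret of `RAVIS` is at most $C\iota^2\big[dB\sqrt K+u_\beta(Cd^2B\iota_0)\big]$. If also $\beta B\le1/(d^2\iota_0)$, this is $\tilde O(dB\sqrt K+d^2B)$.

(b) If $K\ge e^{\kappa\beta Bd^2}$, every algorithm has regret at least $u_\beta(\kappa d^2B)/32$ on some instance.

(c) If $\beta B\ge2/d$, every algorithm has infinite regret on some instance.

The proofs are in Appendix C.

**Remark 6.3.** The instance for (c) has one non-goal state, $d$ actions and unit costs. The impossibility therefore also applies to tabular SSP.

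## 7 Overview of the Proof Technique

### 7.1 A Master Theorem

The following guarantee does not involve $u$.

**Theorem 7.1.** Under Assumptions 3.1 and 3.2, condition on the history up to the first call of a batch. However the starting states of the calls are chosen, the total cost that `ESCAPE` pays in the batch is stochastically dominated by $C_1dB(d\iota_0+\xi)$.

In particular, a single procedure reaches the goal at cost $O(d^2B\iota_0+dB\log(1/\delta))$ with probability $1-\delta$, for all $\delta$ at once. Lemmas C.2 and C.3 show that both terms are optimal, apart from the factor $\iota_0$.

The key fact is that a pivot is never much easier to distinguish from a given model than a random draw from $q$ is.

**Lemma 7.2.** Every finitely supported $q$ on $\mathcal B$ has a pivot. Fix a pivot $\hat\theta$, a starting state, a deterministic policy and a bounded stopping rule. Let $P_\theta$ be the law of the trajectory under $\mathbb P_\theta$. Then for every $\theta'\in\mathcal B$,

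$$\mathrm H^2(P_{\hat\theta},P_{\theta'})\le1152\,d\;\mathbb E_{\theta\sim q}\mathrm H^2(P_\theta,P_{\theta'}).$$

A round rarely fails under the pivot. If it often fails under typical models, the lemma forces those models to be $\Omega(1/d)$ apart in $\mathrm H^2$. Each failure is thus paid for by $\Omega(1/d)$ of information, which gives the tail scale $dB$.

### 7.2 Proof Sketch of Theorem 5.1

**Controlling the plan.** The next lemma turns bounds on conditional expectations into a bound on the whole distribution.

**Lemma 7.3.** Let $f$ be a Lipschitz disutility and let $\bar f(z)=\mathbb Ef(z+B\xi)$. Consider a process that pays nonnegative costs until it stops, where the cost of step $t$ is determined by the history $\mathcal F_t$ at the start of that step. Let $Z_{<t}$ be the cost paid before step $t$, and let $Z$ be the total. Suppose that
$$\mathbb E[f(Z)\mid\mathcal F_t]\le\bar f(Z_{<t})$$
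at every step taken. Then $\mathbb E\varphi(f(Z))\le\mathbb E\varphi(f(B\xi))$ for every convex nondecreasing $\varphi$ on $[0,\infty)$.

The hypothesis holds for $\pi^\star$ with $f(z)=z$. Its conclusion then verifies the hypothesis for the optimistic model with $f=\tilde u$. This bounds the second moment of the planned disutility and the probability of exceeding the budget.

**Transferring to the true model.** The squared Hellinger distances between the optimistic and true trajectory laws sum to $\tilde O(d^2)$. A change of measure gives the $\sqrt K$ term. It also shows that `ESCAPE` is called $\tilde O(d^2)$ times in expectation. That makes $\tilde O(1)$ batches, and Theorem 7.1 gives the second term.

## 8 Conclusions

We characterized the minimax regret of linear mixture SSP for every risk-averse expected-utility criterion. Whether finite regret is possible is decided, up to an absolute constant, by the growth of $u$ on the scale $dB$.

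Three limitations remain. The two bounds differ by a factor $\iota_0$ in the shift $d^2B$. The exact constant in the threshold is not determined. Finally, `ESCAPE` enumerates a net of size $\exp(\tilde O(d))$, so our guarantee is statistical rather than computational.

## A Proof for the Upper Bound

Given the history before episode $k$, let $P_k$ be the true law of its optimistic phase. Let $Q_k$ be the law of that phase when each transition uses the minimizing $\theta$ in (2).

### A.1 Proof of Lemma 7.3

Fix $y\ge0$. The event $\{Z>y\}$ is the disjoint union over $t$ of the events that step $t$ is taken and $Z_{<t}\le y<Z_{<t+1}$. The $t$-th of these events is $\mathcal F_t$-measurable. Since $\bar f$ is increasing,
$$\mathbb E[f(Z);Z>y]\le\bar f(y)\Pr(Z>y).$$

Let $\gamma(y)=\mathbb E(f(Z)-f(y))_+$ and $\Gamma(y)=\mathbb E(f(B\xi)-f(y))_+$. The last display and the memorylessness of $\xi$ give
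$$\gamma(y)\le(\bar f(y)-f(y))\Pr(Z>y),\qquad\Gamma(y)=(\bar f(y)-f(y))e^{-y/B}>0 .$$

Both functions are absolutely continuous. Almost everywhere, $\gamma'=-f'\Pr(Z>y)$ and $\Gamma'=-f'e^{-y/B}$. Hence
$$\Big(\frac\gamma\Gamma\Big)'=\frac{f'}{\Gamma^2}\Big(\gamma e^{-y/B}-\Gamma\Pr(Z>y)\Big)\le0 .$$

Since $\gamma(0)\le\Gamma(0)$, we get $\gamma\le\Gamma$. This proves the claim for $\varphi=(\cdot-v)_+$ with $v\ge0$. Every convex nondecreasing $\varphi$ is a constant plus a nonnegative mixture of these functions. ∎

### A.2 The Confidence Sets

Let $S_k(\theta)$ be the sum of $\mathrm H^2(\mathbb P_{\theta^*}(\cdot|s,a),\mathbb P_\theta(\cdot|s,a))$ over the transitions in $\ell_k$. Let $\mathcal E_k$ be the event that $\theta^*\in\mathcal C_k$ and $S_k(\theta)\le2\rho$ for all $\theta\in\mathcal C_k$. This event is determined before episode $k$.

**Lemma A.1.** $\Pr(\mathcal E_k^c)\le1/K$ for every $k$.

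*Proof.* Let $\mu$ be the uniform distribution on $\mathcal B$. As transitions are added one at a time, the quantities
$$\int\frac{\ell_k(\theta')}{\ell_k(\theta^*)}\,d\mu(\theta')\qquad\text{and}\qquad\int\sqrt{\frac{\ell_k(\theta')}{\ell_k(\theta^*)}}\;e^{S_k(\theta')}\,d\mu(\theta')$$
evolve as nonnegative supermartingales started at one. For the second we use $(1-h)e^h\le1$. By Markov's inequality, both are at most $N$ with probability at least $1-2/N\ge1-1/K$. Assume this.

Fix $\theta\in\mathcal B$ and put $\eta=N^{-2}$. The set $(1-\eta)\theta+\eta\mathcal B$ has $\mu$-measure at least $N^{-2d}$. Every $\theta'$ in it satisfies
$$\ell_k(\theta')\ge(1-\eta)^N\ell_k(\theta)\ge\tfrac12\ell_k(\theta),\qquad S_k(\theta')\ge S_k(\theta)-N\sqrt\eta=S_k(\theta)-1 .$$
The second bound follows from $\sqrt{(1-\eta)p+\eta p''}\le\sqrt p+\sqrt{\eta p''}$.

The first integral now gives $\ell_k(\theta)\le2N^{2d+1}\ell_k(\theta^*)=e^\rho\ell_k(\theta^*)$. So $\theta^*\in\mathcal C_k$.

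If $\theta\in\mathcal C_k$, then $\ell_k(\theta)\ge e^{-\rho}\ell_k(\theta^*)$. The second integral gives $e^{S_k(\theta)-1}\le\sqrt2N^{2d+1}e^{\rho/2}$. As $\rho\ge2$, we get $S_k(\theta)\le1+3\rho/2\le2\rho$. ∎

### A.3 Summing the Hellinger Distances

**Lemma A.2.** $\Lambda:=\mathbb E\sum_k\mathbf 1_{\mathcal E_k}\mathrm H^2(P_k,Q_k)=O(d^2\iota^2)$.

*Proof.* We use the norm and the vectors $\psi$ of Lemma D.1, and the functions $f_p$ of Lemma D.2. Put $b=24\rho+1$.

A *term of episode $j$* is a step $(s,a)$ of its optimistic phase together with any state $s'$ such that $\psi=\psi(s'|s,a)\ne0$. For such a term write
$$p=\mathbb P_{\theta^*}(s'|s,a),\qquad r=\sqrt{b\,\psi^\top\Sigma_j^{-1}\psi},$$
where
$$\Sigma_1=\frac{I}{4d^2},\qquad\Sigma_{j+1}=\Sigma_j+\sum_{\text{terms of episode }j}\frac{\psi\psi^\top}{\max\{p,r\}} .$$

Assume $\mathcal E_k$, and let $x=\theta-\theta^*$ with $\theta\in\mathcal C_k$. We claim that $x^\top\Sigma_jx\le b$ for all $j\le k$.

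For $j=1$ we have $x^\top\Sigma_1x\le1$, because $\|x\|\le2d$. Suppose the claim holds up to some $j<k$. Then $|\langle\psi,x\rangle|\le r$ for all terms of episodes $1,\dots,j$. Summing over these terms and using Lemma D.2(a),
$$x^\top\Sigma_{j+1}x\le1+\sum f_p(\langle\psi,x\rangle)\le1+12S_k(\theta)\le b .$$
This proves the claim. In particular, $|\langle\psi,x\rangle|\le r$ for all terms of episode $k$, uniformly over $\theta\in\mathcal C_k$.

Let $A_k$ be the sum, along the $k$-th optimistic phase, of the one-step squared Hellinger distances between the true and optimistic kernels. On $\mathcal E_k$, Lemma D.2(a) gives
$$A_k\le\frac12\sum_{\text{terms of episode }k}f_p(r)=\frac b2\operatorname{tr}\big(\Sigma_k^{-1}(\Sigma_{k+1}-\Sigma_k)\big).$$
For $M\succeq0$ we have $\min\{1,\operatorname{tr}M\}\le2\log\det(I+M)$. Therefore
$$\sum_k\mathbf 1_{\mathcal E_k}\min\{1,A_k\}\le b\log\frac{\det\Sigma_{K+1}}{\det\Sigma_1}.$$

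It remains to bound the determinant. We have $r\ge\|\psi\|/\|\Sigma_j\|^{1/2}$ and $\sum_{s'}\|\psi(s'|s,a)\|\le1$. If phase $j$ has $n_j$ steps, then $\|\Sigma_{j+1}\|\le\|\Sigma_j\|+n_j\|\Sigma_j\|^{1/2}$. This implies $\|\Sigma_{j+1}\|^{1/2}\le\|\Sigma_j\|^{1/2}+n_j/2$.

Since $\sum_jn_j\le N/2$, the determinant ratio is at most $(dN)^{2d}$. Lemma D.3 yields $\Lambda\le48bd\log(dN)=O(d^2\iota^2)$. ∎

### A.4 Proof of Theorem 5.1

Write $Z_k=X_k+Y_k$, where $X_k\le z_1+1$ is the cost of the optimistic phase and $Y_k$ is the cost of `ESCAPE`. Note that $Y_k=0$ unless $X_k>z_1$.

Set $\sigma=\mathbb E\,u(4B\xi)$ and $R=u(2z_1+2B)$. Since $\Pr(4B\xi\ge2z_1+2B)=e^{-1-L/2}$, Markov's inequality gives

$$R\le e^{1+L/2}\sigma\le e\,(2+\sqrt K/d)\,\sigma.\tag{4}$$

**Regret decomposition.** Define
$$F_k=\tilde u(X_k)\mathbf 1\{X_k\le z_1\}\in[0,R],\qquad G_k=\min\{1,(X_k-z_0)_+/B\}.$$
We claim that

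$$u(Z_k)\le F_k+R\,G_k+u(2Y_k).\tag{5}$$

- If $X_k\le z_0$, then $u(Z_k)=F_k$.
- If $z_0<X_k\le z_1$, convexity gives $u(X_k)\le u(z_0)+G_ku(z_1)\le F_k+RG_k$.
- If $X_k>z_1$, then $G_k=1$, and (1) gives $u(Z_k)\le R+u(2Y_k)$.

The inequality $u(Z_k)\le R+u(2Y_k)$ holds in all three cases. We use it on $\mathcal E_k^c$.

**The optimistic model.** Assume $\mathcal E_k$. Since $\theta^*\in\mathcal C_k$, backward induction in (2) shows that
$$W_k(s,z)\le\mathbb E^\pi\tilde u(z+Z)$$
for every policy $\pi$ started at $s$ in the true model, where $Z$ is its total cost. Since $\tilde u\le u$, we obtain
$$\mathbb E_{Q_k}F_k\le\mathbb E_{Q_k}\tilde u(X_k)=W_k(s_{\rm init},0)\le U^\star .$$

Now take $\pi=\pi^\star$ and apply Lemma 7.3 with $f(z)=z$. This gives $W_k(s,z)\le\mathbb E\,\tilde u(z+B\xi)$ for all $(s,z)$. Under $Q_k$, the value of $W_k$ at the current pair $(s,z)$ is the conditional expectation of $\tilde u(X_k)$. So Lemma 7.3 applies to $Q_k$ with $f=\tilde u$.

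Choose $\varphi=(\cdot-\tilde u(z_0))_+$ and cancel the positive slope of $\tilde u$ after $z_0$. We get
$$\mathbb E_{Q_k}G_k\le\mathbb E(B\xi-z_0)_+/B=e^{-L}\le d^2/K .$$

Choose $\varphi(v)=v^2$ and use Minkowski's integral inequality. We get
$$\big(\mathbb E_{Q_k}F_k^2\big)^{1/2}\le\big(\mathbb E\,u(B\xi)^2\big)^{1/2}\le\int_0^\infty u'(z)e^{-z/(2B)}dz=\mathbb E\,u(2B\xi)\le\sigma .$$

**The true model.** Write $h_k=\mathrm H^2(P_k,Q_k)$. On $\mathcal E_k$, Lemma D.2(b) gives
$$\mathbb E_{P_k}F_k\le U^\star+\sigma\sqrt{8h_k}+2Rh_k,\qquad\mathbb E_{P_k}G_k\le2d^2/K+4h_k .$$
Sum (5) over $k$, and apply Lemma A.1 and the Cauchy–Schwarz inequality:

$$\mathbb ER_K\le\sigma\sqrt{8K\Lambda}+R\,(6\Lambda+2d^2+1)+\mathbb E\sum_ku(2Y_k).\tag{6}$$

**The calls to `ESCAPE`.** A call in episode $k$ implies $G_k=1$. So the expected number of calls is at most $2d^2+4\Lambda+1$. The expected number of batches is therefore at most $4+4\Lambda/d^2=O(\iota^2)$.

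By (1), the sum of $u(2Y_k)$ over a batch is at most $u$ of twice the cost of the batch. Applying Theorem 7.1 at the start of each batch gives
$$\mathbb E\sum_ku(2Y_k)\le O(\iota^2)\;\mathbb E\,u\big(2C_1dB(d\iota_0+\xi)\big).$$

By (4) and Lemma A.2, the first two terms of (6) are $O(\iota^2)(d\sqrt K+d^2)\sigma$. Lemma D.4 bounds $d^2\sigma$ by $2\,\mathbb E\,u(4dB(d+\xi))$. ∎

## B Analysis of `ESCAPE`

### B.1 Proof of Lemma 7.2

**Existence.** For a probability vector $w$ on $\operatorname{supp}q$, let $M_w=\mathbb E_q[w(\theta)\theta\theta^\top]$. Fix $\eta>0$, and map $w$ to the probability vector proportional to
$$\theta\mapsto\frac1{\theta^\top(M_w+\eta I)^{-1}\theta}.$$
This map is well defined and continuous because $0\notin\mathcal B$. By Brouwer's theorem it has a fixed point $w$.

At the fixed point, $w(\theta)\,\theta^\top(M_w+\eta I)^{-1}\theta$ does not depend on $\theta$. Its mean under $q$ is $\operatorname{tr}((M_w+\eta I)^{-1}M_w)\le d$. Hence $w(\theta)\theta\theta^\top\preceq d(M_w+\eta I)$ for every $\theta$.

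Let $\eta\to0$ along a sequence for which $w$ converges. The limit satisfies (3). Rescale it so that its largest entry is one, and let $\hat\theta$ attain that entry.

**Decoupling along a fixed trajectory.** Fix $\theta'$ and a trajectory. Let $i$ range over the pairs formed by a step $(s,a)$ of the trajectory and a state $s'$. Put
$$p_i=\mathbb P_{\theta'}(s'|s,a),\qquad v_i=\phi(s'|s,a)-p_i\sum_y\phi(y|s,a).$$
For $\theta\in\mathcal B$ we have $\langle v_i,\theta\rangle=\mathbb P_\theta(s'|s,a)-p_i$. With $f_p$ as in Lemma D.2, define
$$\Phi(\theta)=\min\Big\{1,\ \frac12\sum_if_{p_i}(\langle v_i,\theta\rangle)\Big\}.$$
We claim that

$$\Phi(\hat\theta)\le d\;\mathbb E_q\Phi(\theta).\tag{7}$$

Let $r_i=(d\,v_i^\top M_wv_i)^{1/2}$ and $A=\frac12\sum_if_{p_i}(r_i)$. By (3), $\sqrt{w(\theta)}\,|\langle v_i,\theta\rangle|\le r_i$ for all $\theta\in\operatorname{supp}q$. Since $w(\hat\theta)=1$, we get $\Phi(\hat\theta)\le\min\{1,A\}$. We may assume $A>0$, and from now on we sum only over $i$ with $r_i>0$.

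Put $t_i(\theta)=w(\theta)\langle v_i,\theta\rangle^2/r_i^2$. This lies in $[0,1]$ and has mean $1/d$ under $q$. Since $w\le1$, the properties of $f_p$ give
$$f_{p_i}(\langle v_i,\theta\rangle)\ge f_{p_i}\big(\sqrt{t_i(\theta)}\,r_i\big)\ge t_i(\theta)f_{p_i}(r_i).$$

The weighted average $\bar t(\theta)=\sum_it_i(\theta)f_{p_i}(r_i)/(2A)$ also lies in $[0,1]$ and has mean $1/d$. Moreover,
$$\Phi(\theta)\ge\min\{1,A\bar t(\theta)\}\ge\bar t(\theta)\min\{1,A\}.$$
Taking the mean proves (7).

**Trajectory laws.** Average (7) over a trajectory drawn from $P_{\theta'}$. Lemmas D.2(a) and D.3 give
$$\mathrm H^2(P_{\hat\theta},P_{\theta'})\le24\,\mathbb E_{P_{\theta'}}\Phi(\hat\theta),\qquad\mathbb E_{P_{\theta'}}\Phi(\theta)\le6\cdot8\;\mathrm H^2(P_\theta,P_{\theta'}).$$
The lemma follows because $24\cdot48=1152$. ∎

### B.2 Proof of Theorem 7.1

By Lemma D.1, some $\theta^\circ\in\mathcal N$ satisfies $\mathbb P_{\theta^\circ}\ge(1-\epsilon)\mathbb P_{\theta^*}$ entrywise. By Markov's inequality, a round of $\pi^\star$ succeeds with probability at least $31/32$ in the true model. Under $\theta^\circ$ it succeeds with probability at least $(1-\epsilon T)\cdot31/32\ge15/16$.

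So $\theta^\circ\in\mathcal G$. Its likelihood is almost surely positive, and thus $q$ is always well defined.

**One round.** Fix the history at the start of a round. Let $P_\theta$ be the law of the round under $\theta$, and let $F$ be the set of failing trajectories. Draw $\theta,\theta'$ independently from $q$, and put $\bar h=\mathbb E\,\mathrm H^2(P_\theta,P_{\theta'})$.

Since $P_{\hat\theta}(F)\le1/16$, Lemmas D.2(b) and 7.2 give
$$\mathbb E\,P_{\theta'}(F)\le2P_{\hat\theta}(F)+4\,\mathbb E\,\mathrm H^2(P_{\hat\theta},P_{\theta'})\le\tfrac18+4608\,d\,\bar h .$$
On $F$ we use $\sqrt{P_\theta P_{\theta'}}\le(P_\theta+P_{\theta'})/2$. Since $4608d\lambda\le1$,

$$\mathbb E\sum_o\sqrt{P_\theta(o)P_{\theta'}(o)}\;(1+\lambda)^{\mathbf 1\{o\in F\}}\le1-\bar h+\lambda\,\mathbb E\,P_{\theta'}(F)\le1+\frac\lambda8 .\tag{8}$$

**The whole batch.** Let $\ell^{(j)}$ be the likelihood of the first $j$ rounds of the batch, and let $n_j$ be the number of failures among them. Define
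$$M_j=\frac{\big(\sum_{\theta\in\mathcal G}\sqrt{\ell^{(j)}(\theta)}\big)^2}{\ell^{(j)}(\theta^*)}\cdot\frac{(1+\lambda)^{n_j}}{(1+\lambda/8)^j},$$
and keep it constant after the last round of the batch.

If round $j+1$ has trajectory $o$, the first factor is multiplied by $\mathbb E\sqrt{P_\theta(o)P_{\theta'}(o)}\big/P_{\theta^*}(o)$. So (8) shows that $M_j$ is a nonnegative supermartingale in the true model. It starts at $M_0\le|\mathcal N|^2$.

A batch contains at most $d^2$ successful rounds. Suppose it has at least $j$ rounds. Keeping only $\theta^\circ$ in the sum gives
$$M_j\ge(1-\epsilon)^{Tj}(1+\lambda)^{j-d^2}(1+\lambda/8)^{-j}\ge e^{\lambda j/2-\lambda d^2}.$$
Here we used $(1-\epsilon)^T\ge e^{-\lambda/8}$ and $3\lambda/4\le\log(1+\lambda)\le\lambda$.

By Markov's inequality, the batch has at least $j$ rounds with probability at most $|\mathcal N|^2e^{\lambda d^2-\lambda j/2}$. Hence
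$$\text{number of rounds}\ \le_{\rm st}\ 2d^2+\frac2\lambda\big(2\log|\mathcal N|+\xi\big).$$
Each round costs at most $33B$, and $\log|\mathcal N|=O(d\iota_0)$. ∎

## C Proof of the Lower Bound

We use three families of instances, and average the regret over a uniformly chosen member of each. It is therefore enough to treat deterministic algorithms. Every episode has nonnegative expected regret.

In the first and third families, $m=d-1$, the actions are $\{\pm1\}^m$, and the unknown is $v\in\{\pm1\}^m$. Every transition probability is affine in $v$. So Assumption 3.1 holds with $\theta^*=(v/m,1)$.

### C.1 The Leading Term

**Lemma C.1.** If $K\ge d^2$, some instance has $\mathbb ER_K\ge\frac1{32}d\sqrt K\;\mathbb E\,u(B\xi/3)$.

*Proof.* This is the standard hypercube argument, as in Min et al. (2022). Let $\Delta=m/(8\sqrt K)\le1/8$, and let all costs equal one.

From $s_{\rm init}$, action $a$ leads to a state $s_1$ with probability $\frac12-\Delta\langle a,v\rangle/m$, and otherwise to $g$. From $s_1$, every action leads to $g$ with probability $3/(2B)$, and otherwise back to $s_1$. Since $B\ge2$, we have $B_\star\le B$.

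The time $G$ spent at $s_1$ after entering it satisfies $\Pr(G>z)\ge(1-\frac3{2B})^z\ge e^{-3z/B}$. By (1),
$$D:=\mathbb E\,u(1+G)-u(1)\ge\mathbb E\,u(B\xi/3).$$
An episode whose first action is $a$ has expected regret $(2\Delta D/m)\,\#\{j:a_j\ne v_j\}$.

Flipping $v_j$ changes the law of the $K$ episodes by KL divergence at most $K\cdot\frac{16}3(2\Delta/m)^2=\frac13$. By Pinsker's inequality, the total variation distance is below $1/2$. So in every episode, each coordinate is wrong with probability at least $1/4$ on average over $v$. The average regret is at least $K\Delta D/2\ge d\sqrt KD/32$. ∎

### C.2 The Tail

**Lemma C.2.** There is a family of $d$ instances on which every policy satisfies, on average over the family,
$$\Pr(Z>z)\ge e^{-2z/(dB)}\ \text{ for all }z\ge0,\qquad U^\pi-U^\star\ge\tfrac1{12}\,\mathbb E\,u(dB\xi/2).$$

*Proof.* There is one non-goal state $s$, with unit cost and actions $1,\dots,d$. Let
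$$\phi(g|s,a)=e_a/B,\qquad\phi(s|s,a)=\mathbf 1-e_a/B,\qquad\phi(g|g,a)=\mathbf 1,$$
and let $\theta^*=e_i$. Only action $i$ can reach the goal, and $B_\star=B$. With $r=1-1/B$, the optimal policy has $\Pr(Z>n)=r^n$.

Suppose a policy plays action $i$ exactly $n_i$ times in its first $n$ steps when none of them reaches the goal. By convexity, the average of $\Pr(Z>n)$ is
$$\frac1d\sum_ir^{n_i}\ge r^{n/d}\ge e^{-2n/(dB)}.$$
This proves the first claim.

For $n\ge B$ we have $r^{n/d}-r^n\ge(1-r^{n/2})r^{n/d}\ge0.39\,e^{-2n/(dB)}$. The average regret is therefore at least
$$\sum_{n\ge0}\big(u(n+1)-u(n)\big)(r^{n/d}-r^n)\ge0.39\int_{\lceil B\rceil}^\infty u'(z)e^{-2z/(dB)}dz .$$
Now $u'$ is nondecreasing and $2\lceil B\rceil/(dB)\le3/2$. So the right side is at least $0.39\,e^{-3/2}\,\mathbb E\,u(dB\xi/2)$. ∎

### C.3 The Shift

Let $n=\lceil7\log d\rceil$ and fix $p\in(0,1]$. The instance has three parts.

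- The initial state costs $c_{\min}$. It leads to a corridor with probability $p$, and otherwise to $g$.
- The corridor consists of $\lfloor B/2\rfloor$ deterministic unit-cost steps and leads to a lock.
- The lock has $n$ stages, each of cost $c_{\min}$, followed by $g$. At each stage, action $a$ advances with probability $\frac12(1+\langle a,v\rangle/m)$. Otherwise the agent is *reset* to the start of the corridor.

Always playing $v$ causes no reset and is optimal. Since $B\ge20c_{\min}\log d$, we have $(n+1)c_{\min}\le B/2$. Hence $B_\star\le B$.

**Lemma C.3.** Let $d\ge d_0$, and fix any policy. Given that it enters the corridor, it pays at least $\kappa_1d^2B$ more than the optimal policy with probability at least $3/4$, on average over $v$.

*Proof.* Let $J=\lfloor m^2/1000\rfloor$. Consider an auxiliary process of exactly $J$ lock steps, in which the probability of advancing is clipped to $[1/4,3/4]$. If the goal is reached early, the process continues with a fixed action.

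Let $O\in\{0,1\}^J$ record the outcomes. The actions $a_1,\dots,a_J$ are functions of $O$. Define three events:

- $E_1$: $|\langle a_t,v\rangle|>m/2$ for some $t$;
- $E_2$: there are $n$ consecutive advances;
- $E_3$: there are fewer than $J/8$ resets.

We have $\Pr(E_2)\le J(3/4)^n\le10^{-3}$. By the Azuma–Hoeffding inequality, $\Pr(E_3)\le e^{-J/32}$.

Flipping one coordinate of $v$ changes each advance probability by at most $1/m$. Since the coordinates are independent,
$$I(v;O)\le\sum_jI(v_j;O\mid v_{-j})\le m\cdot J\cdot\frac{16}{3m^2}\le\frac m{187}.$$
If $v$ and $O$ were independent, Hoeffding's inequality would bound the probability of $E_1$ by $2Je^{-m/8}$. For large $m$, the data-processing inequality for KL divergence therefore gives
$$\Pr(E_1)\le\frac{m/187+\log2}{m/8-\log(2J)} .$$
For $d\ge d_0$, the three probabilities sum to at most $1/4$.

Outside the three events no clipping occurs and the goal is not reached. Such pairs $(v,O)$ have the same probability in the true process. They contain at least $J/8$ resets, each of which adds at least $B/4$ to the cost. ∎

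### C.4 Proof of Theorem 6.1

Fix an algorithm, and let $\mathfrak R$ be its largest expected regret over the three families, with $p=1$.

Lemma C.2 gives $\mathbb E\,u(dB\xi/2)\le12\,\mathfrak R$. For $d\ge d_0$, Lemma C.3 and (1) give $u(\kappa_1d^2B)\le\frac43\mathfrak R$. For $d<d_0$, we have
$$u\big(d^2B/(2d_0)\big)\le u(dB/2)\le e\,\mathbb E\,u(dB\xi/2)\le12e\,\mathfrak R .$$

Let $\kappa'=\frac12\min\{\kappa_1,1/(2d_0)\}$. By (1),
$$\mathbb E\,u\big(\kappa'dB(d+\xi)\big)\le u(2\kappa'd^2B)+\mathbb E\,u(2\kappa'dB\xi)\le45\,\mathfrak R .$$

If $K\ge d^2$, Lemma C.1 gives $d\sqrt K\,\mathbb E\,u(\kappa'B\xi)\le32\,\mathfrak R$. If $K<d^2$, Lemma D.4 and the last display bound the same quantity by $90\,\mathfrak R$. Take $\kappa\le\min\{\kappa',1/135\}$. ∎

### C.5 Proof of Corollary 6.2

The function $u_\beta^{-1}$ is increasing and 1-Lipschitz, so $\mathbb ER_K^{\rm ent}\le\mathbb ER_K$. It suffices to prove (a) for $R_K$, and (b) and (c) for $R_K^{\rm ent}$.

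(a) If $\beta b\le1/2$, then $\mathbb E\,u_\beta(b\xi)\le2b$ and $\mathbb E\,u_\beta(y+b\xi)\le u_\beta(y+2b)$ for all $y\ge0$. For small $\kappa$, these bounds apply to the two terms of Theorem 5.1. The last claim follows from $u_\beta(z)\le ze^{\beta z}$.

(b) Use the family of Section C.3 with $p=1/(2K)$. Let $D=\kappa d^2B$ with $\kappa\le\kappa_1$. With probability at least $1/2$, the corridor has not been entered before episode $k$. On that event $\pi_k$ is independent of $v$.

By Lemma C.3 and Markov's inequality, for at least half of the vectors $v$, the policy $\pi_k$ overpays by at least $D$ with conditional probability at least $1/2$. For these $v$,
$$\frac{\mathbb E^{\pi_k}e^{\beta Z}}{\inf_\pi\mathbb E^\pi e^{\beta Z}}\ge1+\frac p2\big(e^{\beta D}-1\big).$$
When $K\ge e^{\beta D}$, the average entropic regret is therefore at least
$$\frac K{4\beta}\log\Big(1+\frac{e^{\beta D}-1}{4K}\Big)\ge\frac{u_\beta(D)}{32}.$$

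(c) If $\beta B\ge2/d$, then $\mathbb E\,u_\beta(dB\xi/2)=\infty$. By Lemma C.2, every policy has $U^\pi=\infty$ on one of $d$ instances. So on one of them, $U^{\pi_1}=\infty$ with positive probability. ∎

## D Auxiliary Lemmas

**Lemma D.1 (geometry of $\mathcal B$).** There is a Euclidean norm on the direction space of $\mathcal B$ with the following properties.

(a) $\mathcal B$ has diameter at most $2d$.

(b) If $\psi(s'|s,a)$ represents the functional $\langle\phi(s'|s,a),\cdot\rangle$ on this space, then $\sum_{s'}\|\psi(s'|s,a)\|\le1$.

(c) For $\epsilon\in(0,1)$ there is a set $\mathcal N\subset\mathcal B$ with $|\mathcal N|\le(3d/\epsilon)^d$ such that every $\theta\in\mathcal B$ has some $\theta^\circ\in\mathcal N$ with $\mathbb P_{\theta^\circ}\ge(1-\epsilon)\mathbb P_\theta$ entrywise.

*Proof.* John's theorem gives a Euclidean norm and a center $\theta_0$ such that, within its affine hull, $\mathcal B$ contains the unit ball around $\theta_0$ and lies in the ball of radius $d$. This proves (a).

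Nonnegativity of $\mathbb P_\theta$ on the unit ball gives $\|\psi(s'|s,a)\|\le\mathbb P_{\theta_0}(s'|s,a)$. This proves (b).

For (c), let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\mathcal B$. Its size is bounded by comparing volumes. Some $\theta^\circ\in\mathcal N$ is within $\epsilon$ of $(1-\epsilon)\theta+\epsilon\theta_0$. Hence $\theta^\circ=(1-\epsilon)\theta+\epsilon\theta''$ with $\theta''\in\mathcal B$. ∎

**Lemma D.2.** For $p\ge0$ let $f_p(x)=x^2/\max\{p,|x|\}$, with $f_p(0)=0$. This function is even and nondecreasing in $|x|$, and $f_p(tx)\ge t^2f_p(x)$ for $|t|\le1$. Let $P,Q$ be distributions on a finite set, and let $h=\mathrm H^2(P,Q)$.

(a) $2h\le\sum_yf_{P(y)}\big(Q(y)-P(y)\big)\le12h$.

(b) If $0\le F\le R$, then
$$\mathbb E_PF\le\mathbb E_QF+\sqrt{8h\,\mathbb E_QF^2}+2Rh\qquad\text{and}\qquad\mathbb E_PF\le2\,\mathbb E_QF+4Rh .$$

*Proof.* The properties of $f_p$ are immediate from its definition. For (a), write $(\sqrt q-\sqrt p)^2=(q-p)^2/(\sqrt p+\sqrt q)^2$, and note that
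$$\max\{p,|q-p|\}\le(\sqrt p+\sqrt q)^2\le6\max\{p,|q-p|\}.$$

The first bound in (b) follows from the Cauchy–Schwarz inequality and the identity
$$P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2 .$$
The second follows from $P\le2Q+2(\sqrt P-\sqrt Q)^2$. ∎

**Lemma D.3.** Let $P,Q$ be the laws of a trajectory of bounded length. Suppose they have the same start, deterministic policy and stopping rule, and history-dependent kernels $p_t,q_t$. Put $h_t=\mathrm H^2(p_t,q_t)$ and $S=\sum_th_t$. Then
$$\tfrac18\,\mathbb E_P\min\{1,S\}\le\mathrm H^2(P,Q)\le24\,\mathbb E_P\min\{1,S\}.$$

*Proof.* Write $h=\mathrm H^2(P,Q)$ and $G=\prod_t(1-h_t)$. Let $M$ be the law with kernels $\sqrt{p_tq_t}/(1-h_t)$, chosen arbitrarily where $h_t=1$. Then $\sqrt{PQ}=GM$, so $h=\mathbb E_M[1-G]$.

For the left inequality, use
$$P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2\le2M+(\sqrt P-\sqrt Q)^2 .$$
This gives $\mathbb E_P[1-G]\le4h$. Also $1-G\ge1-e^{-S}\ge\frac12\min\{1,S\}$.

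For the right inequality, cut the trajectory just before the first transition at which the running sum of the $h_t$ would exceed $1/2$. This is a stopping rule, because $h_t$ is known before transition $t$. Let $P',Q',M'$ be the laws of the cut trajectory. On it the product of the factors $1-h_t$ is at least $1/2$, so $M'\le2\sqrt{P'Q'}$.

The variable $Y=\min\{1,2S\}$ is a function of the cut trajectory, and $1-G\le Y$. By data processing, $\mathrm H^2(P',Q')\le h$. Therefore
$$h\le\mathbb E_{M'}Y\le2\,\mathbb E_PY+2\sum\sqrt{P'}\big(\sqrt{Q'}-\sqrt{P'}\big)Y\le2\,\mathbb E_PY+2\sqrt{2h\,\mathbb E_PY}\le6\,\mathbb E_PY+\frac h2 .$$
Hence $h\le12\,\mathbb E_PY\le24\,\mathbb E_P\min\{1,S\}$. ∎

**Lemma D.4.** For every disutility $u$ and every $b>0$, we have $d^2\,\mathbb E\,u(b\xi)\le2\,\mathbb E\,u\big(db(d+\xi)\big)$.

*Proof.* On $\{\xi\le d^2\}$, convexity gives $u(b\xi)\le(\xi/d^2)\,u(d^2b)$. By memorylessness, the event $\{\xi>d^2\}$ contributes $e^{-d^2}\mathbb E\,u(b(d^2+\xi))$. Each of the two contributions is at most $d^{-2}\,\mathbb E\,u(db(d+\xi))$. ∎
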